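# DESCENT METHODS USING NONHOLONOMIC W-DISTANCES. GENERIC CONVERGENCE IN SMALL CORANK AND ROBUST FAILURE OF HABIT FORMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study descent methods whose regularization term is comparable to a sub-Riemannian distance. Horizontal gradient trajectories are known to converge for generic polynomials on a class of distributions of corank one and on the Engel distribution. We show that generic convergence is false in general. We construct, in high dimension, a polynomial bracket generating distribution of rank two with the following property. For every objective function $C^6$-close to a fixed linear function on a fixed ball, the trajectories issued from a nonempty open set are bounded and accumulate on a closed curve. The exact proximal point method behaves in the same way if the objective is bounded from below and the regularization weight is large. This covers an open set of strongly convex quadratic functions. In the opposite direction, we prove that for every bracket generating frame of corank at most five, all bounded descent sequences converge after almost every polynomial perturbation, of sufficiently high degree, of a smooth objective. We interpret both results in terms of habit formation.

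**Keywords.** Descent methods; w-distance; horizontal gradient; generic convergence; habits; variational rationality.

## 1. INTRODUCTION

In this paper, we ask whether worthwhile moves lead to a habit when the cost of moving is not comparable to a norm. In the variational rationality approach of Soubeyran [13], an agent moves when his motivation to change outweighs his resistance to change. A habit appears as the limit of a succession of such moves. The question is therefore one of convergence for a descent method regularized by the cost of moving.

Attouch, Bolte and Svaiter [2] treated the Euclidean cost by means of the Kurdyka-Łojasiewicz (KL) inequality. Moreno, Oliveira and Soubeyran [10] and Bento and Soubeyran [3] used quasi-distances lying between two multiples of a norm. Soubeyran and Souza [14] removed this restriction and proved an abstract convergence theorem for an arbitrary w-distance. Their relative error condition bounds a Euclidean subgradient by the cost of the last move. The proximal point method satisfies this condition when the cost is dominated by a norm, but need not satisfy it otherwise. The metric theories of Hauer and Mazón [7] and Lewis and Tian [9] assume instead a KL inequality for the metric slope.

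Sub-Riemannian distances are basic examples of costs which are not dominated by a norm. For these, Dinh, Kurdyka and Orro [5] found that the Łojasiewicz inequality fails, and that a horizontal gradient trajectory of a polynomial may accumulate on a closed curve. They also proved that this is exceptional: on a class of distributions of corank one, the bounded trajectories of a generic polynomial converge. Dinh and Kurdyka [4] obtained the same conclusion for the standard Engel distribution, which has corank two. These works raise the question whether generic convergence holds for every distribution. To our knowledge, it has remained open.

We answer it in the negative. Theorem 3.2 gives a polynomial distribution of rank two, in high dimension, for which convergence fails on an open set of objective functions, each with an open set of initial points. The failure concerns the gradient flow and, for objectives bounded from below and large regularization weights, the exact proximal point method. Theorem 3.1 shows that such an example needs corank at least six. For every smooth bracket generating frame of corank at most five, convergence holds after almost every polynomial perturbation of sufficiently high degree.

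Section 2 contains the definitions and three auxiliary lemmas. Section 3 presents the method and proves the two theorems. Section 4 draws the consequences for habits.

## 2. PRELIMINARIES

We write $|\cdot|$ for Euclidean norms. Smooth means $C^\infty$.

**Definition 2.1** ([8]). A w-distance on $X\subset\mathbb R^n$ is a map $p:X\times X\to\mathbb R_+$ such that:

- (W1) $p$ satisfies the triangle inequality;
- (W2) $p$ is lower semicontinuous in its second variable;
- (W3) for each $\varepsilon>0$ there is $\delta>0$ such that $|y-z|<\varepsilon$ whenever $p(x,y)<\delta$ and $p(x,z)<\delta$.

**Definition 2.2.** A *nonholonomic frame* of rank $r$ and corank $n-r$, where $2\le r<n$, is a family of smooth vector fields $X_1,\dots,X_r$ on $\mathbb R^n$ which are everywhere linearly independent and bracket generating. The latter means that, with their iterated Lie brackets, they span $\mathbb R^n$ at every point.

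For $\alpha\in\mathbb R^r$, put $X_\alpha=\sum_i\alpha_iX_i$. A locally Lipschitz curve is *horizontal* if $\dot\gamma=X_{\alpha(t)}(\gamma)$ almost everywhere for some control $\alpha(\cdot)$. Its length is $\int|\alpha|\,dt$. The sub-Riemannian distance $d(x,y)$ is the infimum of the lengths of horizontal curves from $x$ to $y$.

We use two classical facts; see [1, Chapter 3]. By the Chow-Rashevskii theorem, $d$ is a finite distance inducing the usual topology. Moreover, the infimum is attained if a minimizing sequence of curves stays in a compact set.

**Definition 2.3.** A *nonholonomic cost* is a function $p$ which satisfies the triangle inequality and $c_1d\le p\le c_2d$ for some constants $c_1,c_2>0$.

**Remark 2.1.** A nonholonomic cost is a continuous, possibly asymmetric, quasi-distance. It is a w-distance on every compact set, and on $\mathbb R^n$ if the fields are bounded. It is not dominated by a norm. Indeed, if a covector $\Lambda\ne0$ annihilates $X_1(x),\dots,X_r(x)$, then $|\langle\Lambda,y-x\rangle|\le Cd(x,y)^2$ for $y$ near $x$.

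The *horizontal gradient* and the *horizontal Hessian* of a function $f$ are
$$u=(X_1f,\dots,X_rf),\qquad H_{ji}=X_iX_jf .$$
Thus $X_\alpha u=H\alpha$. A *horizontal gradient trajectory* is a horizontal curve with control $\alpha=-u(\gamma)$. The *limit set* of a curve on $[0,\infty)$, or of a sequence, is the set of its cluster points at infinity. For a bounded curve it is compact and connected.

The first lemma follows from Sard's theorem, applied to the projection onto $\Theta$.

**Lemma 2.1.** *Let $\Theta$ be a finite dimensional vector space and $\mathcal M$ a manifold. Suppose that a subset of $\mathcal M\times\Theta$ is covered by countably many smooth submanifolds of dimension at most $\dim\Theta+k$. Then its fiber over almost every $\theta$ is covered by countably many submanifolds of dimension at most $k$, and is empty if $k<0$.*

We also need a planar oscillator whose affine perturbations can be read from line integrals along its cycle. For $\zeta\in\mathbb R^2$, put
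$$(\pi_1,\dots,\pi_5)=\left(\zeta_1,\ \zeta_2,\ \tfrac12\zeta_1^2,\ \zeta_1\zeta_2,\ \tfrac12\zeta_2^2\right),\qquad \Phi_j=\nabla\pi_j\ \ (j\le5),\qquad \Phi_6=(0,\zeta_1).$$
The $\Phi_j$ form a basis of the affine vector fields. For $e\in\mathbb R^6$, we write $\Phi e=\sum_je_j\Phi_j$.

**Lemma 2.2.** *There exist a homogeneous cubic polynomial $P$, a vector $\omega\in\mathbb R^6$ and a polynomial map $A:\mathbb R^2\to\mathbb R^6$ with the following properties. The field $F=\nabla P+\Phi\omega$ has a hyperbolic attracting periodic orbit $\Gamma_0$. If $\Gamma_e$ denotes its continuation as a periodic orbit of $F+\Phi e$ for small $e$, then*
$$\oint_{\Gamma_0}\zeta_1\,d\zeta_2=1,\qquad \oint_{\Gamma_e}A\,d\zeta_2=e+O(|e|^2).\tag{2.1}$$

*Proof.* We start from a member of Qin's family [12] of quadratic systems,
$$F^0(\zeta)=(2+\zeta_1)(-\zeta_2,\zeta_1)+(|\zeta|^2-1)\left(1,-\tfrac32\right).$$
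The unit circle is a counterclockwise periodic orbit. The logarithm of its multiplier is
$$\int_0^{2\pi}\frac{2\cos\vartheta-3\sin\vartheta}{2+\cos\vartheta}\,d\vartheta<0 .$$
Let $q$ be the homogeneous quadratic part of $F^0$. For a symmetric matrix $S$, the field $Sq$ is a gradient exactly when $S_{12}=S_{11}$ and $S_{22}=S_{11}+2S_{12}$. These two equations are independent and have a positive definite solution. Hence every quadratic field near $F^0$ has a hyperbolic attracting cycle and admits such a positive definite $S$.

Quadratic fields form a space of dimension $12$. Those tangent to a given ellipse form a subspace of dimension $5$, because their normal components on the unit circle fill the $7$-dimensional space of trigonometric polynomials of degree at most $3$. Ellipses depend on $5$ parameters, and $5+5<12$. We can therefore choose a field near $F^0$ whose cycle is not an ellipse.

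Now make the linear change of variables $cS^{1/2}$, with $c>0$. The quadratic part becomes a gradient, and a suitable $c$ makes the enclosed area equal to $1$. This gives $F$ and the first equality in (2.1).

Let $D_e$ be the region bounded by $\Gamma_e$. For a scalar polynomial $a$, put $I_a(e)=\oint_{\Gamma_e}a\,d\zeta_2=\int_{D_e}\partial_1a$. It suffices to show that the linear map $a\mapsto(I_a(0),DI_a(0))\in\mathbb R^7$ is onto. Otherwise there is $(c,e)\ne0$ such that, for all polynomials $g$,
$$c\int_{D_0}g+\oint_{\Gamma_0}g\,n_e\,|d\zeta|=0,$$
where $n_e$ is the normal velocity of $\Gamma_{te}$ at $t=0$. By density of polynomials, $c=0$ and $n_e\equiv0$.

In tubular coordinates $(\vartheta,\rho)$ around $\Gamma_0$, the curve $\Gamma_{te}$ is a graph $\rho=\rho_t(\vartheta)$, on which
$$(F+t\Phi e)^\rho=\partial_\vartheta\rho_t\,(F+t\Phi e)^\vartheta .$$
Differentiating at $t=0$ and using $n_e\equiv0$, we find that $\Phi e$ is tangent to $\Gamma_0$. Its affine flow then preserves $D_0$, and hence the barycenter and the covariance matrix of $D_0$. In suitable affine coordinates this flow is a group of rotations, nontrivial since $e\ne0$. Thus $\Gamma_0$ is an ellipse, a contradiction. $\square$

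**Lemma 2.3.** *There exist an integer $m\ge1$ and $C>0$ with the following property. Let $T(e)$ be $m$ times the period of $\Gamma_e$, and let $|e|,\varepsilon,\Delta$ be small. Suppose that a Lipschitz curve on $[0,T]$, with $T\le T(e)$, satisfies*
$$|\zeta'-F(\zeta)-\Phi(\zeta)e|\le\varepsilon\ \text{ a.e.},\qquad \operatorname{dist}(\zeta(0),\Gamma_e)\le\Delta .$$
*Then it stays within $C(\Delta+\varepsilon)$ of $\Gamma_e$. If $T=T(e)$, then $\operatorname{dist}(\zeta(T),\Gamma_e)\le\Delta/2+C\varepsilon$, and*
$$\Big|\int\zeta_1\,d\zeta_2-m\Big|\le C(|e|+\Delta+\varepsilon),\qquad \Big|\int A\,d\zeta_2-me\Big|\le C(|e|^2+\Delta+\varepsilon).$$

*Proof.* The cycles $\Gamma_e$ attract exponentially, uniformly for small $e$. Choose $m$ so that the exact flow at time $T(e)$ reduces small distances to $\Gamma_e$ by a factor of at least two. By Gronwall's inequality, $\zeta$ is within $C\varepsilon$ of the exact solution with the same initial point. Likewise, $\zeta$ and $\zeta'$ are within $C(\Delta+\varepsilon)$ of a periodic solution on $\Gamma_e$ and its derivative. The integral estimates follow from (2.1). $\square$

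## 3. GENERAL DESCENT METHOD USING A NONHOLONOMIC W-DISTANCE

Fix a nonholonomic frame, a nonholonomic cost $p$ and a function $f$ of class $C^2$.

**(General descent method)** We consider sequences $\{x^k\}$ for which there are $a,b>0$ such that, for all $k$:

(C1) (Sufficient descent condition) $\quad f(x^{k+1})+ap^2(x^k,x^{k+1})\le f(x^k)$;

(C2) (Horizontal relative error condition) $\quad|u(x^{k+1})|\le b\,p(x^k,x^{k+1})$.

**Remark 3.1.** Condition (C1) is that of [14]. In (C2), the Euclidean gradient used in [14] is replaced by the horizontal one. The next example shows that the proximal point method satisfies this version.

**Example 3.1.** For $\lambda>0$, the proximal point method is
$$x^{k+1}\in\operatorname*{argmin}_{y\in\mathbb R^n}\ \{f(y)+\lambda p^2(x^k,y)\}.\tag{3.1}$$
Taking $y=x^k$ gives (C1) with $a=\lambda$. Now let $y_t$ be obtained from $x^{k+1}$ by following $X_\alpha$, with $|\alpha|=1$, for a time $t>0$. Then $p(x^k,y_t)\le p(x^k,x^{k+1})+c_2t$. Comparing $x^{k+1}$ with $y_t$ and letting $t\to0$ gives (C2) with $b=2\lambda c_2$.

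**3.1. Generic convergence in corank at most five.** Two ideas below come from [5, 4]: measuring curves in a metric which degenerates on $\{u=0\}$, and excluding horizontal arcs in this set.

Where the minor of $H$ obtained by deleting row $j_0$ and column $i_0$ is nonzero, put
$$V=\sum_i(\operatorname{adj}H)_{ij_0}X_i .$$
The field $V$ and the fields $X_i$, $i\ne i_0$, span the same space as the frame. Moreover,
$$Vu_j=0\quad(j\ne j_0),\qquad Vu_{j_0}=\det H.\tag{3.2}$$

**Lemma 3.1.** *Let $f$ be smooth, and let $\gamma$ be a bounded horizontal curve on $[0,\infty)$ such that*
$$u(\gamma(t))\to0,\qquad\int_0^\infty|u(\gamma)|\,|\alpha|\,dt<\infty.\tag{3.3}$$
*Suppose that its limit set $L$ is not a single point. If the above minor is nonzero at $x\in L$, then $(V^k\det H)(x)=0$ for all $k\ge0$.*

*Proof.* On a flow box of $V$ around $x$, take a smooth map $\varphi$ into $\mathbb R^{n-1}$ whose fibers are the integral arcs of $V$. Since the minor is nonzero, there are smooth maps $\chi_j$ with
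$$X_i\varphi=\sum_{j\ne j_0}\chi_jX_iu_j\qquad(i\ne i_0).$$
Put $\tilde\varphi=\varphi-\sum_{j\ne j_0}\chi_ju_j$. Then $X_i\tilde\varphi=O(|u|)$ for $i\ne i_0$, and $V\tilde\varphi=O(|u|)$ by (3.2). Hence $|X_\alpha\tilde\varphi|\le C|u||\alpha|$ on a small closed ball $B_x$ centered at $x$. We choose this ball so that it does not contain $L$.

There are arcs $\gamma([t_k,t_k'])\subset B_x$ with $t_k\to\infty$, $\gamma(t_k)\to x$ and $\gamma(t_k')\in\partial B_x$. By (3.3), the oscillation of $\tilde\varphi$ on these arcs tends to zero. A subsequence converges, in the Hausdorff distance, to a connected subset of $L$ joining $x$ to $\partial B_x$.

On this subset $u=0$, so $\varphi=\tilde\varphi$ is constant. The subset is therefore a nontrivial integral arc of $V$ containing $x$. By (3.2), $\det H$ vanishes on it, and the conclusion follows. $\square$

**Theorem 3.1.** *Consider a nonholonomic frame of corank $n-r\le5$, a smooth function $\bar f$ and an integer $N\ge n+2$. For Lebesgue almost every polynomial $\theta$ of degree at most $N$, the function $f=\bar f+\theta$ has the following properties.*

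- *(i) For every nonholonomic cost, every bounded sequence satisfying (C1) and (C2) converges to a zero of $u$.*
- *(ii) Every bounded horizontal gradient trajectory on $[0,\infty)$ converges to a zero of $u$.*

*In particular, this holds for every nonholonomic frame in dimension $n\le7$.*

*Proof.* **Step 1: reduction to curves.** Along a bounded gradient trajectory, $\int|u|^2dt<\infty$ and $u(\gamma(t))$ is Lipschitz in $t$. This gives (3.3).

For a bounded sequence, put $p_k=p(x^k,x^{k+1})$. Condition (C1) gives $\sum p_k^2<\infty$. Join $x^k$ to $x^{k+1}$ by a horizontal curve of length at most $2p_k/c_1$. The concatenated curve is bounded and has the same limit set as the sequence. By (C2), $|u|\le Cp_k$ on its $k$-th piece, so (3.3) holds again.

In both cases the limit set $L$ is connected, $u=0$ on $L$, and $f$ is constant on $L$. Let $\Theta$ be the space of polynomials of degree at most $N$. We show that, for almost every $\theta\in\Theta$, every such $L$ is a point.

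**Step 2: points where $\operatorname{rank}H\ge r-1$.** Fix $i_0,j_0$. In the space of $(n+1)$-jets with nonzero minor, consider the equations
$$u=0,\qquad V^k\det H=0\quad(0\le k\le n-1).\tag{3.4}$$
The function $V^k\det H$ depends on the $(k+2)$-jet of $f$. At a solution of (3.4), the matrix $\operatorname{adj}H$ has rank one. The differential of $V^k\det H$ with respect to the symmetric tensor $D^{k+2}f$ is then
$$T\longmapsto T(V,\dots,V,X_l),$$
where $l\ne0$ spans the left kernel of $H$. This linear form is nonzero.

The system (3.4) is thus triangular with respect to the order of derivatives, and defines a submanifold of codimension $r+n$. The map $(x,\theta)\mapsto j^{n+1}f(x)$ is a submersion. By Lemma 2.1, for almost every $\theta$, no point satisfies (3.4) with nonzero minor, for any $i_0,j_0$. Lemma 3.1 now shows that a nontrivial $L$ lies in $\{\dim\ker H\ge2\}$.

**Step 3: points where $\dim\ker H\ge2$.** Let $\mathcal G$ be the Grassmannian of planes in $\mathbb R^r$, of dimension $2r-4$. Let $\mathcal I$ be the set of pairs formed by a $2$-jet and a plane $E\in\mathcal G$ such that $u=0$ and $HE=0$. We claim that $\mathcal I$ is covered by countably many submanifolds of codimension $3r$ which impose no condition on the value $f(x)$.

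The $r$ equations $u=0$ say that $(x,\Lambda)=(x,df(x))$ belongs to the annihilator bundle $\mathcal A$ of the frame. In a standard chart of $\mathcal G$, let $e,e'$ be the associated basis of $E$. On $\mathcal I$, the function
$$\chi(x,\Lambda,E)=\langle\Lambda,[X_e,X_{e'}](x)\rangle=\langle e',He\rangle-\langle e,He'\rangle$$
vanishes.

This function on $\mathcal A\times\mathcal G$ is nowhere flat, that is, it has a nonzero Taylor series at every point. Indeed, it is polynomial in the coordinates of $(\Lambda,E)$, and the bivectors $e\wedge e'$ span $\bigwedge^2\mathbb R^r$. Flatness at a point over $x_0$ would therefore make each $[X_i,X_j]$ the sum of a horizontal field and a field flat at $x_0$. The same would then hold for all iterated brackets, contrary to bracket generation.

It follows that $\{\chi=0\}$ is covered by countably many smooth hypersurfaces, namely the regular zero sets of partial derivatives of $\chi$. Finally, for fixed $(x,\Lambda,E)$, the system $HE=0$ contains $2r-1$ independent affine equations on $D^2f(x)$. The total codimension is $r+1+(2r-1)=3r$, as claimed.

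Consider now the tuples $(x,E,x',E',\theta)$ such that $x\ne x'$, both jets with their planes belong to $\mathcal I$, and $f(x)=f(x')$. Since $N\ge5$, the $2$-jets of $\theta$ at two distinct points can be prescribed independently. These tuples are therefore covered by countably many submanifolds of dimension
$$\dim\Theta+2(n+2r-4)-(6r+1)=\dim\Theta+2(n-r)-9\le\dim\Theta+1 .$$
By Lemma 2.1, for almost every $\theta$, the corresponding pairs $(x,x')$ lie in the images of countably many smooth curves.

If $L$ were not a point, all pairs of distinct points of $L$ would be among them. Take a linear form $\phi$ which is nonconstant on $L$. The square $\phi(L)\times\phi(L)$ would then have zero area, which is absurd because $L$ is connected. $\square$

**3.2. Robust failure of convergence.** We now state the main result.

**Theorem 3.2.** *There exist an integer $n$, a polynomial nonholonomic frame $X_1,X_2$ on $\mathbb R^n$, a closed ball $B$ and $\varepsilon>0$ with the following property. For every $f\in C^6(\mathbb R^n)$ such that*
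$$\|f-x_n\|_{C^6(B)}<\varepsilon,$$
*there is a nonempty open set $U_f\subset B$ for which the following assertions hold.*

- *(i) Every horizontal gradient trajectory issued from $U_f$ is defined for all $t\ge0$, stays in $B$, and has a simple closed curve as its limit set.*
- *(ii) Suppose that $f$ is bounded from below. For $0\le\kappa\le\varepsilon$, consider the nonholonomic cost*
$$p(x,y)=d(x,y)+\kappa(y_1-x_1).$$
*For all sufficiently large $\lambda$, the method (3.1) is well defined from every $x^0\in U_f$. Every sequence it generates stays in $B$ and has a simple closed curve as its limit set.*

**Remark 3.2.** Assertion (i) applies to a nonempty open set of polynomials of degree at most $N$, for every $N\ge1$. Assertion (ii) applies to all quadratic functions near $x_n+c|x|^2$, for small $c>0$. These are strongly convex and satisfy the KL inequality. There is no conflict with [14, Theorem 3.2]. Here $\nabla f$ stays away from zero on $B$, so the Euclidean relative error condition fails.

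**Remark 3.3.** One may multiply both fields by a rapidly decreasing smooth function with values in $(0,1]$ and equal to $1$ on $B$. The proof is unchanged, and $p$ becomes a w-distance on all of $\mathbb R^n$.

The mechanism is as follows. Two variables $\xi$ run around a loop of size $h^5$, where $h>0$ is another coordinate. Each loop decreases $h$ and $f$ by amounts of order $h^{15}$, and turns a planar variable $w$ by an angle of order $h^{14}$. The total decrease is finite, while the total angle is infinite.

A fixed perturbation of $f$ would destroy such small loops, because it adds affine terms to the equation for $\xi$. The remaining coordinates measure these terms through (2.1) and cancel them. Steering by loops and rejecting disturbances by integral feedback are classical in control theory; see [11] and [6]. Here both are carried out by the descent dynamics itself.

**3.3. Construction of the frame.** Take $P,\omega,A$ from Lemma 2.2, and fix an integer $M\ge\max\{15,\,5\deg A\}$. Put $n=6M+6$ and use the coordinates
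$$x=(\xi,v),\qquad v=(h,w,\mu,z),\qquad \xi,w\in\mathbb R^2,\quad h,z\in\mathbb R,\quad \mu=(\mu_{j,i})_{1\le j\le6,\ 0\le i<M}.$$
Each $j$ has three parameters:

| $j$ | $\nu_j$ | $\sigma_j$ | $\ell_j$ |
|---|---|---|---|
| $1,2$ | $10$ | $1$ | $5$ |
| $3,4,5$ | $5$ | $2$ | $3$ |
| $6$ | $5$ | $3$ | $1$ |

Set
$$b_{j,i}=\binom{M}{i+1}\ \text{ for } i\ge M-\ell_j,\qquad c_{j,i}=\binom{M}{i+1-\ell_j}\ \text{ for } i\ge\ell_j,$$
and let these coefficients be zero otherwise. Define a matrix $K_j$, acting on $Y=(Y_0,\dots,Y_{M-1})$, by
$$(K_jY)_i=Y_{i+1}-c_{j,i}Y_{\ell_j}-b_{j,i}Y_0,\qquad Y_M:=0 .$$
If $K_jY=tY$ and $Y\ne0$, solving the equations successively gives $Y_0\ne0$ and $0=Y_M=(t+1)^MY_0$. So $-1$ is the only eigenvalue. By Lyapunov's theorem, there are inner products on $\mathbb R^M$ and $c_0>0$ such that
$$\langle K_jY,Y\rangle_j\le-c_0|Y|_j^2,\qquad |Y|_j\ge3|Y|.\tag{3.5}$$

Define a polynomial vector field $\mathcal D$ in the variables $v$ by
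$$\mathcal Dh=-h^5,\qquad \mathcal Dw=h^4(-w_2,w_1),\qquad \mathcal Dz=\mu_{6,0},$$
$$\mathcal D\mu_{j,i}=\mu_{j,i+1}-c_{j,i}\,h^{\sigma_j(i+1-\ell_j)}\mu_{j,\ell_j},\qquad \mu_{j,M}:=0 .$$
The last term is absent when $i<\ell_j$. Define also
$$\mathcal S=-\sum_{j,i}b_{j,i}\,h^{\nu_j+\sigma_j(i+1)+5}A_j(\xi/h^5)\frac{\partial}{\partial\mu_{j,i}},\qquad \mathcal B=\sum_{k=1}^{n-2}\xi_1^{M+k}\frac{\partial}{\partial v_k}.$$
When $b_{j,i}\ne0$, the exponent of $h$ in front of $A_j$ is at least $M+6$. Hence $\mathcal S$ is polynomial. The frame is
$$X_1=\frac{\partial}{\partial\xi_1},\qquad X_2=\frac{\partial}{\partial\xi_2}+\xi_1\mathcal D+\mathcal S+\mathcal B.\tag{3.6}$$

The bracket $(\operatorname{ad}X_1)^{M+k}X_2$ equals $(M+k)!\,\partial/\partial v_k$ plus a combination of the $\partial/\partial v_{k'}$ with $k'>k$. So the frame is bracket generating everywhere. Along horizontal curves, $\alpha=\dot\xi$.

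The reference function is
$$f_0=-z-\sum_{j\le5}\mu_{j,0}\pi_j(\xi)-P(\xi).$$
It will become the coordinate $x_n$ at the end of the proof.

**3.4. Estimates.** Let $Q=[-1,1]^n$. Fix $f=f_0-\psi\in C^6(\mathbb R^n)$ with
$$\|\psi\|_{C^6(Q)}\le\delta:=\eta^3,$$
where $\eta>0$ is small. The constants implicit in $O(\cdot)$ depend only on the construction, and not on $\eta$ or $\psi$.

Write the second order Taylor polynomial of $\psi$ in $\xi$, at $\xi=0$, as $g_0(v)+\sum_{j\le5}g_j(v)\pi_j(\xi)$. Put
$$g_6=\mathcal Dg_0,\qquad G_j=g_j-\omega_jh^{\nu_j}\quad(1\le j\le6).$$
For $h>0$, introduce $\zeta=\xi/h^5$ and the normalized errors
$$Y_{j,i}=h^{-\nu_j-\sigma_ji}\times\begin{cases}\mu_{j,i}+\mathcal D^iG_j,& i<\ell_j,\\ \mu_{j,i},& i\ge\ell_j.\end{cases}\tag{3.7}$$
Write $Y_j=(Y_{j,i})_i$, $\|Y\|=\max_j|Y_j|_j$ and $e=(Y_{j,0})_{j\le6}$. By (3.5), $|e|\le\|Y\|$.

The six chains interact through $\psi$. To control this interaction, put
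$$\beta(k)=\min\{4k,\ 2+3k,\ 5+2k,\ 10+k\},\qquad \beta_{j,i}=\begin{cases}\beta(i),&j\le5,\\ \beta(i+1),&j=6.\end{cases}$$
The function $\beta$ is increasing and concave, with $\beta(0)=0$. Hence it is subadditive. Since $\beta(2)=8$, $\beta(3)=11$ and $\beta(5)=15$, we have
$$\beta_{j,i}\le\nu_j+\sigma_ji,\quad\text{with equality for } i=\ell_j.\tag{3.8}$$
Let $W$ be the set of $v$ such that $0<h\le1$, $|w|\le1$, $|z|\le1$ and
$$|\mu_{j,i}|\le h^{\beta_{j,i}}\quad(i<\ell_j),\qquad|\mu_{j,i}|\le h^{\nu_j+\sigma_ji}\quad(i\ge\ell_j).$$

**Lemma 3.2.** *On $W$, the field $\mathcal D$ has size $O(h^4)$, and*
$$\mathcal D^iG_j=O\big((\delta+h)h^{\beta_{j,i}}\big),\qquad0\le i\le\ell_j.\tag{3.9}$$

*Proof.* Let $i\ge\ell_j$. By induction on $k$, and because $\sigma_j\le4$, the function $\mathcal D^k\mu_{j,i}$ is a linear combination of terms $h^t\mu_{j,i'}$ with
$$i'\ge\ell_j,\qquad t+\sigma_ji'\ge\sigma_j(i+k).$$
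It is therefore $O(h^{\nu_j+\sigma_j(i+k)})$.

For $i<\ell_j$ we have $\mathcal D\mu_{j,i}=\mu_{j,i+1}$. With (3.8), this gives $\mathcal D^k\mu_{j,i}=O(h^{\beta_{j,i+k}})$ for all $i$. Moreover, $\mathcal D^kz=\mathcal D^{k-1}\mu_{6,0}$, while $\mathcal D^kh$ and $\mathcal D^kw$ are $O(h^{4k})$. Thus
$$\mathcal D^kv=O(h^{\beta(k)})\qquad(1\le k\le5).$$
The case $k=1$ is the first assertion.

For a function $g(v)$ and $k\ge1$, the chain rule expresses $\mathcal D^kg$ as a sum of terms $D^qg(\mathcal D^{k_1}v,\dots,\mathcal D^{k_q}v)$ with $k_1+\dots+k_q=k$. By subadditivity of $\beta$,
$$\mathcal D^kg=O\big(\|g\|_{C^k}h^{\beta(k)}\big).$$
Applying this to $g_0,\dots,g_5$ gives $\mathcal D^ig_j=O(\delta h^{\beta_{j,i}})$ for $1\le j\le6$ and $i\le\ell_j$. At most six derivatives of $\psi$ are used. Finally, $\mathcal D^ih^{\nu_j}=O(h^{5+4i})$ and $\beta_{j,i}\le4i+4$. $\square$

Let $\Omega$ be the open set defined by
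$$0<h<\eta^3,\quad|w|<1,\quad|z|<1,\quad\|Y\|<1,\quad\operatorname{dist}(\zeta,\Gamma_0)<1,\quad|\mu_{j,i}|<h^{\beta_{j,i}}\ \ (i<\ell_j).$$
For small $\eta$, we have $\Omega\subset Q$, and $v\in W$ on $\Omega$. We call a horizontal curve *$\delta$-steepest* if
$$|\alpha+u(\gamma)|\le\delta|u(\gamma)|\quad\text{a.e.}\tag{3.10}$$
Put $Z=z+g_0(v)$, and let $\hat w$ be the vector $w$ rotated by the angle $\log h$.

**Lemma 3.3.** *Consider a $\delta$-steepest curve in $\Omega$. Introduce the time $s$ by $ds=h^5dt$, and denote $d/ds$ by a prime. Then, almost everywhere,*
$$\zeta'=F(\zeta)+\Phi(\zeta)e+O(\eta^3),\tag{3.11}$$
$$h'=-h^{15}\big(\zeta_1\zeta_2'+O(\eta^3)\big),\tag{3.12}$$
$$Y_{j,i}'=h^{10+\sigma_j}\Big[(Y_{j,i+1}-c_{j,i}Y_{j,\ell_j})\zeta_1\zeta_2'-b_{j,i}A_j(\zeta)\zeta_2'+O(\eta^3)\Big],\tag{3.13}$$
$$|Z'|+|\hat w'|=O(h^{15}).\tag{3.14}$$

*Proof.* On $\Omega$ we have $\xi=O(h^5)$, $\mathcal S=O(h^{M+6})$ and $\mathcal B=O(h^{5M+5})$. Taylor's formula gives
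$$-\nabla_\xi f=\nabla P(\xi)+\sum_{j\le5}(\mu_{j,0}+g_j)\Phi_j(\xi)+O(\delta|\xi|^2).$$
Since $-f(0,v)=Z$ and $\mathcal D=O(h^4)$, we also have
$$-\mathcal Df=\mu_{6,0}+g_6+O(h^4|\xi|).$$
By (3.7), $\mu_{j,0}+g_j=h^{\nu_j}(\omega_j+e_j)$. Inserting these relations in (3.6) yields
$$-u=h^{10}\big(F(\zeta)+\Phi(\zeta)e+O(\eta^3)\big).\tag{3.15}$$
By (3.10), $\dot\xi$ has the same expansion.

For a function $g(v)$,
$$g'=(\xi_1\mathcal Dg+\mathcal Sg+\mathcal Bg)\,\xi_2'.\tag{3.16}$$
In particular $h'=O(h^{15})$, and so $\xi'=h^5(\zeta'+O(h^{14}))$. This proves (3.11), and then (3.12).

Next we claim that
$$\mathcal DY_{j,i}=h^{\sigma_j}\big(Y_{j,i+1}-c_{j,i}Y_{j,\ell_j}+O(\eta^3)\big).\tag{3.17}$$
There are two error terms. Differentiating the power of $h$ in (3.7) contributes $O(h^4)$, which is $O(\eta^3h^{\sigma_j})$ because $\sigma_j\le3$. For $i=\ell_j-1$, there is also the term $h^{-\nu_j-\sigma_ji}\mathcal D^{\ell_j}G_j$. It has the required size by (3.9) and the equality in (3.8).

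We also have
$$(\mathcal S+\mathcal B)Y_{j,i}=h^{5+\sigma_j}\big(-b_{j,i}A_j(\zeta)+O(h)\big).\tag{3.18}$$
To see this, note that $\nabla_vY_{j,i}=O(h^{-\nu_j-\sigma_ji})$. The contribution of $\mathcal B$ is absorbed by the error, since $\nu_j+\sigma_j(i+1)\le10+3M\le5M-1$. For $i\ge\ell_j$, the contribution of $\mathcal S$ is exactly the main term. For $i<\ell_j$, we have $b_{j,i}=0$, and the contribution of $\mathcal S$ is absorbed by the error, since $\nu_j+\sigma_j(i+1)\le15\le M$.

Equations (3.16)–(3.18) give (3.13). Finally,
$$\mathcal DZ=h^5(\omega_6+e_6),\qquad\mathcal D\hat w=\mathcal S\hat w=0,\qquad\nabla_v\hat w=O(1/h),$$
so (3.16) gives (3.14). $\square$

Let $U_f$ be the set of points of $\Omega$ at which
$$h<\tfrac12\eta^3,\qquad\tfrac14<|w|<\tfrac12,\qquad|z|<\tfrac14,\qquad\|Y\|<\eta,\qquad\operatorname{dist}(\zeta,\Gamma_e)<\eta^2 .$$

**Proposition 3.1.** *If $\eta$ is small enough, independently of $\psi$, then $U_f$ is open and nonempty. Every $\delta$-steepest curve issued from $U_f$ stays in $\Omega$ as long as it is defined. If it is defined on $[0,\infty)$, then $h\to0$ and its limit set is a simple closed curve.*

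*Proof.* **Step 1: initial points.** Openness is clear. Fix admissible values of $h,w,z$, and set $\mu_{j,i}=0$ for $i\ge\ell_j$. By (3.9), the continuous map
$$(\mu_{j,i})_{i<\ell_j}\longmapsto(-\mathcal D^iG_j)_{i<\ell_j}$$
sends the box $\{|\mu_{j,i}|\le h^{\beta_{j,i}}\}$ into its interior. Brouwer's theorem gives a fixed point, at which $Y=0$. Any $\xi\in h^5\Gamma_0$ completes it to a point of $U_f$.

**Step 2: confinement.** Put $s_0=0$, $s_{k+1}=s_k+T(e(s_k))$ and $h_k=h(s_k)$. We prove by induction that, whenever the time $s_k$ is reached, the curve has stayed in $\Omega$, and that at $s_k$
$$h_k\le h_0,\qquad\|Y\|\le\eta,\qquad\operatorname{dist}(\zeta,\Gamma_e)\le\eta^2,\qquad\int_0^{s_k}(|Z'|+|\hat w'|)\,ds\le C_1(h_0-h_k).\tag{3.19}$$
Here $C_1$ is a constant independent of $\eta$. The case $k=0$ is immediate.

Assume (3.19). For $s\in[s_k,s_{k+1}]$, as long as the curve is defined and lies in $\Omega$, Lemma 3.3 gives
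$$h=h_k\big(1+O(h_k^{14})\big),\qquad Y=Y(s_k)+O(h_k^{11}).$$
It also shows that $Z$ and $\hat w$ have variation $O(h_k^{15})$ on this interval. Lemma 2.3 therefore applies, with $e=e(s_k)$, $\Delta=\eta^2$ and an error $O(\eta^3)$. We obtain
$$\tfrac12h_k\le h\le\tfrac34\eta^3,\quad\|Y\|\le2\eta,\quad\operatorname{dist}(\zeta,\Gamma_0)=O(\eta),\quad|w|\le\tfrac12+O(\eta^3),\quad|z|\le\tfrac14+O(\eta^3).$$
By (3.7)–(3.9), we also have $|\mu_{j,i}|=O(\eta)h^{\beta_{j,i}}$ for $i<\ell_j$. For small $\eta$, these bounds confine the curve to a compact subset of $\Omega$. So it cannot leave $\Omega$ during $[s_k,s_{k+1}]$.

Suppose that $s_{k+1}$ is reached. The cycle $\Gamma_e$ depends smoothly on $e$, so Lemma 2.3 gives, at $s_{k+1}$,
$$\operatorname{dist}(\zeta,\Gamma_e)\le\tfrac12\eta^2+O(\eta^3)\le\eta^2 .$$
Integrating (3.12) and (3.13) with the same lemma, we find
$$h_{k+1}=h_k-h_k^{15}\big(m+O(\eta)\big)\le h_k-\tfrac12h_k^{15},\tag{3.20}$$
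$$Y_j(s_{k+1})=Y_j(s_k)+t_j\big(K_jY_j(s_k)+O(\eta^2)\big),\qquad t_j=mh_k^{10+\sigma_j}.$$
By (3.5), for small $\eta$,
$$|Y_j(s_{k+1})|_j\le\left(1-\tfrac12c_0t_j\right)\eta+Ct_j\eta^2\le\eta .$$
The last inequality in (3.19) propagates by (3.14) and (3.20), for a suitable $C_1$. This completes the induction.

**Step 3: the limit set.** Suppose that the curve is defined for all $t\ge0$. Each $s_{k+1}$ is reached, because $ds/dt\ge(h_k/2)^5$ on $[s_k,s_{k+1}]$. The corresponding times $t$ tend to infinity, because $ds/dt\le1$.

By (3.20), $h\to0$. By (3.19), $Z$ has a limit $Z_\infty$, and $\hat w$ has a limit $\hat w_\infty\ne0$. Now $w$ is $\hat w$ rotated by $-\log h$, and this angle tends continuously to $+\infty$. Hence the limit set $L$ projects onto the whole circle $\{|w|=|\hat w_\infty|\}$.

On $L$, all coordinates vanish except possibly $w$ and $\mu_{1,0},\dots,\mu_{5,0},z$. The last six satisfy
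$$(\mu_{1,0},\dots,\mu_{5,0},z)=\big(-g_1(v),\dots,-g_5(v),\ Z_\infty-g_0(v)\big).$$
The right-hand side has Lipschitz constant $O(\delta)<1$ on the cube. So each $w$ gives at most one solution. The projection of the compact set $L$ onto the circle is thus a continuous bijection, and hence a homeomorphism. $\square$

**3.5. Proof of Theorem 3.2.** Fix $\eta$ as in Proposition 3.1, and put $\delta=\eta^3$. Replacing the last coordinate $z$ by $f_0$ is a polynomial change of variables with polynomial inverse. It leaves $\xi$ unchanged, keeps the frame polynomial, and turns $f_0$ into $x_n$.

Choose a closed ball $B$ whose interior contains the image of $2Q$. Choose $\varepsilon\le\delta/12$ so small that the hypothesis on $f$ implies $\|f-f_0\|_{C^6(Q)}\le\delta$ in the original coordinates. We continue to work in those coordinates.

Gradient trajectories are $\delta$-steepest. Those issued from $U_f$ stay in $Q$, and are therefore defined for all $t\ge0$. Proposition 3.1 gives (i).

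We turn to (ii). Since $\dot\xi=\alpha$, we have $|y_1-x_1|\le d(x,y)$, so $p$ is a nonholonomic cost. Put $\mathcal N(\alpha)=|\alpha|+\kappa\alpha_1$. Along a horizontal curve from $x$ to $y$, we have $\int\mathcal N(\alpha)\,dt\ge p(x,y)$, with equality for length minimizers.

Choose $\varrho>0$ such that horizontal curves of length at most $\varrho$ issued from $Q$ stay in $2Q$. Let $x^k\in Q$. Every $y$ with $f(y)+\lambda p^2(x^k,y)\le f(x^k)$ satisfies
$$d(x^k,y)\le2\lambda^{-1/2}\big(\max_Qf-\inf f\big)^{1/2},$$
which is less than $\varrho$ for large $\lambda$. Hence the minimum in (3.1) is attained, and any minimizer $x^{k+1}$ is joined to $x^k$ by a length minimizer $\gamma$ in $2Q$.

Parametrize $\gamma$ on $[0,\tau]$, with $\tau=1/(2\lambda)$, so that $\mathcal N(\alpha)$ is constant. By the Cauchy-Schwarz inequality, its control minimizes
$$f(\gamma(\tau))+\frac12\int_0^\tau\mathcal N(\alpha)^2dt$$
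among controls of curves issued from $x^k$. The endpoint is free, so the first variation gives, almost everywhere,
$$\partial_i\big(\tfrac12\mathcal N^2\big)(\alpha(t))=-\langle\Lambda(t),X_i(\gamma(t))\rangle,$$
where
$$\dot\Lambda=-DX_{\alpha}(\gamma)^{T}\Lambda,\qquad\Lambda(\tau)=\nabla f(\gamma(\tau)).$$

A direct computation gives $|\nabla(\tfrac12\mathcal N^2)(\alpha)-\alpha|\le3\kappa|\alpha|$. Since $\mathcal N(\alpha)$ is constant,
$$|\Lambda(t)-\nabla f(\gamma(t))|\le C\int_0^\tau|\alpha|\le3C\tau|\alpha(t)|.$$
Here $C$ depends only on the frame and on $f$ restricted to $2Q$. Consequently, for large $\lambda$,
$$|\alpha+u(\gamma)|\le(3\kappa+C'\tau)|\alpha|\le\tfrac12\delta|\alpha| .$$
This implies $|\alpha|\le2|u(\gamma)|$, and hence (3.10).

Start from $x^0\in U_f$. By induction, the concatenation of the first $k$ of these curves is $\delta$-steepest. Proposition 3.1 then gives $x^k\in\Omega\subset Q$, so the construction can be continued. The full concatenation is defined on $[0,\infty)$, and its limit set is a simple closed curve. By (3.15), its speed tends to zero. The sequence $\{x^k\}$ therefore has the same limit set. $\square$

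## 4. WORTHWHILE MOVES WITH AND WITHOUT THE EMERGENCE OF A HABIT

**4.1. Indirect changes.** We use the linear quadratic model of [14, Section 4.3]. A point $x$ is a bundle of situated activities, with utility $g(x)=-f(x)$. A move from $x$ to $y$ is *worthwhile* if the balance
$$g(y)-g(x)-\lambda p^2(x,y)$$
is nonnegative. The method (3.1) selects a best worthwhile move in each period. We call $x$ a *trap* if no move from $x$ has a positive balance.

A nonholonomic cost describes an agent who can make only $r$ kinds of elementary change. Other changes, such as acquiring a capability or modifying a context, are obtained only by combining elementary ones. The corank counts the directions which can be reached only in this indirect way.

**4.2. Where the process ends.** The following statement separates the gradual repetition of behavior from convergence to a single habit.

**Proposition 4.1.** *Let $p$ be a nonholonomic cost and $g$ a smooth utility.*

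- *(i) Along a bounded succession of best worthwhile moves, the utilities converge, $\sum_kp^2(x^k,x^{k+1})<\infty$, and every cluster point is a trap.*
- *(ii) Suppose that the corank is at most five, and fix $N\ge n+2$. After almost every polynomial perturbation of $g$ of degree at most $N$, every bounded succession of best worthwhile moves converges to a single trap.*
- *(iii) For the costs of Theorem 3.2, there is a nonempty open set of strongly concave quadratic utilities with the following property. For each of them and all large $\lambda$, the best worthwhile moves issued from a nonempty open set stay bounded and accumulate on a closed curve of traps.*

*Proof.* The first two assertions of (i) follow from (C1). For every $y$, (3.1) gives
$$f(x^{k+1})\le f(y)+\lambda p^2(x^k,y).$$
Along a subsequence $x^k\to x^*$, the left-hand side tends to $f(x^*)$, since the values are monotone. By continuity of $p$, the point $x^*$ is a trap. Assertion (ii) follows from Example 3.1 and Theorem 3.1. Assertion (iii) follows from Theorem 3.2 and Remark 3.2. $\square$

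In case (iii), the signs of gradual habit formation listed in [14, Section 4.4] appear: advantages and inconveniences to move vanish, utility converges, and consecutive bundles become arbitrarily close. Nevertheless, the agent travels forever near a curve of distinct traps. After any small smooth change of his utility, the same behavior still occurs from an open set of initial situations.

**4.3. Remaining questions.** The dimension in Theorem 3.2 has not been optimized. We do not know the least corank at which generic convergence fails; by Theorem 3.1, it is at least six. Our example is robust with respect to the utility and the initial point, with the frame fixed. We leave open whether convergence holds when the frame is also generic, and whether it holds for generic functions on every Carnot group.
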